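\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\Hau}{\mathcal{H}}
\newcommand{\ov}{\mathbf{1}}
\newcommand{\pmax}{\psi_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lag}{Lag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Semi-discrete transport on disconnected domains]{A Truncation Proof of Convergence for Semi-Discrete Optimal Transport on Disconnected Domains}
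\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Bansil's convergence theorem for semi-discrete optimal transport from a source with disconnected support. Applying the Poincar\'e--Wirtinger inequality to a truncated difference of two potentials shows directly that the masses of the Laguerre cells are strongly monotone in the dual variable. This replaces the isoperimetric and graph-theoretic parts of the original proof. The spectral estimate, the convergence of the Newton and two-stage algorithms, and the convergence of the cells all follow under the original hypotheses.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $\mu=\rho\,dx$ be a probability measure on a compact set $X\subset\R^n$, let $\nu=\sum_{i=1}^N\lambda^i\delta_{y_i}$ be a probability measure on a finite set $Y=\{y_1,\dots,y_N\}$, and let $c:X\times Y\to\R$ be a cost. The semi-discrete optimal transport problem is to minimize
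\[
\int_X c(x,T(x))\,d\mu
\]
over maps $T:X\to Y$ with $T_\#\mu=\nu$. By duality, this amounts to maximizing a concave function $\Phi$ on $\R^N$.

Bansil \cite{Ban19} showed how to do so when the support of $\mu$ has several pieces, provided no nonempty proper subset of $Y$ has the same mass as a union of pieces. His main theorem says that the damped Newton algorithm, started in an explicit zone, converges linearly and eventually with order $1+\alpha$, where $\alpha$ is the H\"older exponent of $\rho$. A regularized gradient method reaches that zone, so the resulting two-stage algorithm converges globally.

We give a simpler proof. The difficulty is to show that $\Phi$ is strongly concave although the support is disconnected. In \cite{Ban19} this is done by writing the Hessian as a graph Laplacian whose weights are surface integrals, deriving an isoperimetric inequality on each piece, extracting a connected subgraph of heavy edges, and bounding its spectral gap. We use none of these steps. Instead we compare $\nabla\Phi$ at two points, using one lemma on Lipschitz functions and a summation by parts. The factor $N^{-4}$ in the spectral estimate improves to $N^{-2}$, and the admissible initial error for Newton's algorithm is four times larger.

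Because our inequality compares two points, it also bounds the distance to the maximizer at once. We use this to recover the convergence of the Laguerre cells, in measure and in Hausdorff distance.

\section{Setup}

\subsection{Notation and Conventions}

Throughout, $n,N\ge2$. Components of vectors carry superscripts, $\norm{\cdot}$ is the Euclidean norm, $\ov=(1,\dots,1)$, and $P$ is the orthogonal projection of $\R^N$ onto $\ov^\perp$. Lebesgue and Hausdorff measures are $\Leb$ and $\Hau^k$.

Our standing hypotheses are those of \cite{Ban19}. The ones on the cost come from \cite{KMT19} and, as there, are imposed on an open set $\Omega\supset X$.
\begin{itemize}
\item[(Reg)] Each $c(\cdot,y_i)$ is $C^2$.
\item[(Twist)] $\nabla_xc(x,y_i)\ne\nabla_xc(x,y_k)$ whenever $i\ne k$.
\item[(QC)] For each $i$ there is a $C^2$ diffeomorphism $\exp_i^c$ from a convex set onto $\Omega$ such that all the functions $c(\exp_i^c(\cdot),y_i)-c(\exp_i^c(\cdot),y_k)$ have convex sublevel sets.
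\end{itemize}
We also assume that each $(\exp_i^c)^{-1}(X)$ is convex and that $\rho\in C^{0,\alpha}(X)$, with $0<\alpha\le1$. Put $C_\nabla=\max_{X\times Y}\norm{\nabla_xc}$.

\begin{defin}
For $\psi\in\R^N$ let $u_\psi(x)=\min_i\,(c(x,y_i)+\psi^i)$. The \emph{Laguerre cells}, their masses, and \emph{Kantorovich's functional} are
\begin{gather*}
\Lag_i(\psi)=\{x\in X: u_\psi(x)=c(x,y_i)+\psi^i\},\qquad G^i(\psi)=\mu(\Lag_i(\psi)),\\
\Phi(\psi)=\int_Xu_\psi\,d\mu-\inner{\psi}{\lambda}.
\end{gather*}
We write $\K^\epsilon=\{\psi:G^i(\psi)>\epsilon\text{ for all }i\}$.
\end{defin}

By (Twist), almost every point of $X$ lies in exactly one cell, so $\norm{\nabla u_\psi}\le C_\nabla$ almost everywhere on $X$. Clearly $G(\psi)=G(P\psi)$. We quote the following regularity theorem, which \cite{Ban19} also takes as given. It makes no assumption of connectedness and says nothing about strict concavity.

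\begin{thm}[{\cite[Theorems 1.1 and 1.3]{KMT19}}]\label{thm:reg}
The function $\Phi$ is concave and $C^1$ on $\R^N$, with $\nabla\Phi=G-\lambda$. On the open set $\K^0$ it is locally $C^{2,\alpha}$.
\end{thm}

\begin{defin}
Let $1\le q\le\infty$. We say that $\mu$ satisfies a \emph{local $(q,1)$-Poincar\'e--Wirtinger inequality} if it is concentrated on disjoint compact sets $X_1,\dots,X_M\subset X$ of masses $\chi^j=\mu(X_j)>0$ such that
\begin{equation}\label{eq:PW}
\norm{g-m_j}_{L^q(X_j,\mu)}\le\kappa_j\norm{\nabla g}_{L^1(X_j,\mu)}
\end{equation}
for all $C^1$ functions $g$, where $m_j$ is the $\mu$-average of $g$ on $X_j$. We set $\kappa=(\frac1M\sum_j\kappa_j^q)^{1/q}$, or $\kappa=\max_j\kappa_j$ if $q=\infty$.
\end{defin}

We assume this inequality from now on. It extends to functions $g$ that are Lipschitz near $X$. Indeed, mollifications of $g$ converge uniformly on $X$, their gradients converge boundedly almost everywhere, and $\mu$ is absolutely continuous.

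Let $S_\chi$ be the set of sums $\sum_{j\in J}\chi^j$ with $J\subset\{1,\dots,M\}$. Our last hypothesis is that the subset sums are separated:
\[
d_\lambda:=\min_{\emptyset\ne I\subsetneq\{1,\dots,N\}}\dist\Big(\sum_{i\in I}\lambda^i,\,S_\chi\Big)>0.
\]
Since $0\in S_\chi$, every $\lambda^i$ is at least $d_\lambda$.

\subsection{Previous Results}

Newton's method for discrete Monge--Amp\`ere equations goes back to Oliker and Prussner \cite{OP88}. Kitagawa, M\'erigot and Thibert \cite{KMT19} proved global convergence of the damped method for optimal transport when $M=1$, using the Cheeger constant of a weighted graph. Bansil and Kitagawa \cite{BK19,BK20} gave other spectral estimates for that graph and proved stability of the cells.

The closest work is \cite{Ban19}, to which the hypotheses and algorithms below are due. Its Theorems 3.3 and 4.1 correspond to our Corollary \ref{cor:spec} and Theorem \ref{thm:newton}, its Proposition 6.1 to our Theorem \ref{thm:two}, and its Section 7 to our Section \ref{sec:cells}. Staudt, Hundrieser and Munk \cite{SHM22} later proved uniqueness of potentials for general disconnected measures under a similar condition on subset sums.

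Several ingredients of our proof are borrowed. Truncation between two levels is Maz'ya's device \cite{Maz11}. Assigning each $X_j$ to one side of a cut, so as to produce an element of $S_\chi$, is the idea of \cite[Proposition 3.4]{Ban19}. Applying a Poincar\'e inequality to a difference of potentials is familiar from stability theory, for instance \cite{Ber21}. The elementary inequality \eqref{eq:sandwich} is standard; see \cite{LS25} for general comparison principles. Our sum over consecutive gaps is a nonlinear analogue of Fiedler's bound for algebraic connectivity in terms of edge connectivity \cite{Fie73}. The analysis of a Newton step is the usual one, as in \cite[Proposition 6.1]{KMT19} and \cite[Proposition 4.6]{Ban19}.

\subsection{Outline of the Paper}

Section \ref{sec:spec} contains the truncation argument, and Section \ref{sec:newton} deduces the main theorem from it. Sections \ref{sec:grad} and \ref{sec:two} treat the gradient stage and the full algorithm. Section \ref{sec:cells} concerns the cells.

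\section{Monotonicity and Spectral Estimates}\label{sec:spec}

For $0<\eta<2d_\lambda$ define
\[
\J^\eta=\{\psi\in\R^N:\norm{\nabla\Phi(\psi)}_1<\eta\},\qquad
\beta=\frac{(d_\lambda-\eta/2)^{1/q}}{C_\nabla M^{1/q}\kappa\,N(N-1)}.
\]
The set $\J^\eta$ is open. The components of $\nabla\Phi$ add up to zero, so for every index set $I$,
\begin{equation}\label{eq:half}
\Big|\sum_{i\in I}G^i(\psi)-\sum_{i\in I}\lambda^i\Big|\le\tfrac12\norm{\nabla\Phi(\psi)}_1<\frac\eta2\qquad(\psi\in\J^\eta).
\end{equation}
In particular $\J^\eta\subset\K^{d_\lambda-\eta/2}$. The aim of this section is the following inequality.

\begin{thm}\label{thm:mono}
For all $\psi,\varphi\in\J^\eta$,
\[
\inner{G(\psi)-G(\varphi)}{\varphi-\psi}\ge\beta\norm{P(\varphi-\psi)}^2.
\]
\end{thm}

The lemma behind it says that a Lipschitz function cannot climb from one level to another across a set of small mass, unless the mass below is nearly that of a union of pieces.

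\begin{lem}\label{lem:trunc}
Let $f$ be Lipschitz near $X$, with $\norm{\nabla f}\le\Lambda$ almost everywhere on $X$, and let $s<t$. Suppose that $a\le\mu\{f\le s\}$, that $\mu\{f<t\}\le b$, and that $\dist([a,b],S_\chi)\ge r>0$. Then
\[
r^{1/q}(t-s)\le2M^{1/q}\kappa\Lambda\,(b-a).
\]
\end{lem}

\begin{proof}
Let $g=\min(\max(f,s),t)$, and let $m$ be the function equal on each $X_j$ to the average of $g$ there. The gradient of $g$ vanishes almost everywhere outside $\{s<f<t\}$, a set of mass at most $b-a$. Hence \eqref{eq:PW} gives
\[
\norm{g-m}_{L^q(\mu)}\le M^{1/q}\kappa\norm{\nabla g}_{L^1(\mu)}\le M^{1/q}\kappa\Lambda\,(b-a).
\]
The set $U=\{m\le(s+t)/2\}$ is a union of pieces $X_j$, so either $\mu(U)\le a-r$ or $\mu(U)\ge b+r$. Accordingly, either $\{f\le s\}\setminus U$ or $U\setminus\{f<t\}$ has mass at least $r$. On both of these sets $|g-m|\ge(t-s)/2$. Therefore $\norm{g-m}_{L^q(\mu)}\ge r^{1/q}(t-s)/2$.
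\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
Put $v=\varphi-\psi$ and relabel $Y$ so that $v^1\le\dots\le v^N$. Let $f=u_\varphi-u_\psi$, so that $\norm{\nabla f}\le2C_\nabla$ almost everywhere on $X$. Using the index $i$ as a competitor in the minima defining $u_\varphi$ and $u_\psi$, we get
\begin{equation}\label{eq:sandwich}
f\le v^i\ \text{ on }\Lag_i(\psi),\qquad f\ge v^i\ \text{ on }\Lag_i(\varphi).
\end{equation}
For $1\le k<N$ set
\[
t_k=v^{k+1}-v^k,\qquad a_k=\sum_{i\le k}G^i(\psi),\qquad b_k=\sum_{i\le k}G^i(\varphi).
\]
By \eqref{eq:sandwich}, $a_k\le\mu\{f\le v^k\}$ and $\mu\{f<v^{k+1}\}\le b_k$. By \eqref{eq:half}, $a_k$ and $b_k$ lie within $\eta/2$ of $\lambda^1+\dots+\lambda^k$. So whenever $t_k>0$, Lemma \ref{lem:trunc} applies with $r=d_\lambda-\eta/2$ and gives $b_k-a_k\ge\frac14\beta N(N-1)t_k$. Summation by parts and the Cauchy--Schwarz inequality now yield
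\[
\inner{G(\psi)-G(\varphi)}{v}=\sum_{k<N}t_k(b_k-a_k)\ge\frac{\beta N(N-1)}4\sum_{k<N}t_k^2\ge\frac{\beta N}{4}(v^N-v^1)^2.
\]
The right side is at least $\beta\norm{Pv}^2$, because every $v^i$ is within $(v^N-v^1)/2$ of the single number $(v^1+v^N)/2$.
\end{proof}

Taking $\varphi=\psi+\epsilon v$ and letting $\epsilon\to0$, we obtain
\begin{equation}\label{eq:hess}
DG(\psi)\le-\beta P\qquad(\psi\in\J^\eta).
\end{equation}
Here $DG=D^2\Phi$ is symmetric and annihilates $\ov$.

\begin{cor}\label{cor:spec}
If $d_{G(\psi)}>0$, the second largest eigenvalue of $DG(\psi)$ is at most
\[
-\frac{d_{G(\psi)}^{1/q}}{C_\nabla M^{1/q}\kappa\,N(N-1)}\le-\frac{2^{3-1/q}\,d_{G(\psi)}^{1/q}}{C_\nabla M^{1/q}\kappa\,N^4}.
\]
\end{cor}

\begin{proof}
Apply \eqref{eq:hess} with $\lambda=G(\psi)$ and let $\eta\to0$. The displayed inequality holds because $N^4\ge8N(N-1)$ for $N\ge2$.
\end{proof}

\section{Convergence of the Newton Algorithm}\label{sec:newton}

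We write $A^+$ for the pseudo-inverse of a matrix $A$.

\begin{algo}[Damped Newton]\label{alg:newton}
The input is $\psi_0\in\R^N$ and a tolerance $\zeta>0$. While $e_k:=\norm{\nabla\Phi(\psi_k)}\ge\zeta$, do the following.
\begin{enumerate}
\item Let $w_k=-DG(\psi_k)^+\nabla\Phi(\psi_k)$.
\item Find the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\norm{\nabla\Phi(\psi_k+\tau w_k)}\le(1-\frac\tau2)e_k$.
\item Put $\psi_{k+1}=\psi_k+\tau w_k$.
\end{enumerate}
\end{algo}

By Theorem \ref{thm:mono} the set $P\J^\eta$ is bounded, and by \eqref{eq:half} its closure lies in $\K^0$. Theorem \ref{thm:reg} and compactness therefore give a constant $L>0$ with
\[
\norm{DG(\psi)-DG(\varphi)}\le L\norm{\psi-\varphi}^\alpha\qquad(\psi,\varphi\in\J^\eta).
\]
Set $E=(\beta^{1+\alpha}/(2L))^{1/\alpha}$. We can now prove the main theorem.

\begin{thm}\label{thm:newton}
If $e_0<2d_\lambda/\sqrt N$, then Algorithm \ref{alg:newton} is well defined and converges linearly, and locally with order $1+\alpha$. More precisely, for any $\eta$ with $\sqrt N e_0<\eta<2d_\lambda$, the iterates stay in $\J^\eta$ and
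\begin{equation}\label{eq:rates}
e_{k+1}\le e_k-\frac E4\quad\text{if }e_k>E,\qquad\quad
e_{k+1}\le\frac{e_k^{1+\alpha}}{2E^\alpha}\quad\text{if }e_k\le E.
\end{equation}
In particular $e_{k+1}\le\big(1-\min(\frac12,\frac{E}{4e_0})\big)e_k$ for every $k$.
\end{thm}

\begin{proof}
Every $\psi$ with $\norm{\nabla\Phi(\psi)}\le e_0$ belongs to $\J^\eta$. Suppose inductively that $0<e_k\le e_0$. Since $\nabla\Phi(\psi_k)\perp\ov$, inequality \eqref{eq:hess} gives $DG(\psi_k)w_k=-\nabla\Phi(\psi_k)$ and $\norm{w_k}\le e_k/\beta$.

Let $0<\tau\le\min(1,E/e_k)$. If $\psi_k+sw_k\in\J^\eta$ for $0\le s<\tau$, then Taylor's formula gives
\begin{equation}\label{eq:step}
\norm{\nabla\Phi(\psi_k+\tau w_k)}\le(1-\tau)e_k+L\Big(\frac{\tau e_k}\beta\Big)^{1+\alpha}\le\Big(1-\frac\tau2\Big)e_k,
\end{equation}
so $\psi_k+\tau w_k\in\J^\eta$ as well. Thus no such $\tau$ can be the first exit time from the open set $\J^\eta$, and \eqref{eq:step} holds for all of them.

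If $e_k\le E$, the step $\tau=1$ is accepted, and the first inequality in \eqref{eq:step} is the second bound in \eqref{eq:rates}. If $e_k>E$, the accepted step is at least $E/(2e_k)$, which gives the first bound.
\end{proof}

\begin{rmk}
The hypothesis in \cite[Theorem 4.1]{Ban19} is $e_0\le d_\lambda/(2\sqrt N)$, and then we may take $\eta=d_\lambda$. With this choice $\beta$ is at least the lower bound in \cite[Proposition 4.6]{Ban19}. Moreover $\J^\eta\subset\K^\delta$ for $\delta=\frac12\min_i\lambda^i$, so the constant $L$ of that proposition is admissible here. The threshold used there is $\delta E\le E/4$, so \eqref{eq:rates} implies the rates stated there.
\end{rmk}

\section{Convergence of the Gradient Algorithm}\label{sec:grad}

Two standard facts are needed. First, $G$ has a finite Lipschitz constant $C_L$. Indeed, a point that changes cell between $\psi$ and $\varphi$ satisfies
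\[
|c(x,y_i)+\psi^i-c(x,y_k)-\psi^k|\le2\norm{\varphi-\psi}_\infty
\]
for some $i\neq k$. By (Twist), compactness of $X$ and boundedness of $\rho$, such points have mass $O(\norm{\varphi-\psi}_\infty)$, uniformly in $\psi$.

Second, $\Phi$ has a maximizer $\pmax\in\ov^\perp$, since
\[
\Phi(\psi)\le\max_{X\times Y}c-d_\lambda\big(\max_i\psi^i-\min_i\psi^i\big).
\]
It is unique by Theorem \ref{thm:mono}. Each of its cells contains a point $x$, and for $x$ in the $i$th cell we have $\pmax^i-\pmax^k\le c(x,y_k)-c(x,y_i)$. As the components of $\pmax$ add up to zero,
\[
\norm{\pmax}\le M_0:=\sqrt N\max_{x\in X}\max_{i,k}\big(c(x,y_k)-c(x,y_i)\big).
\]

For $\gamma>0$ let $\tilde\Phi(\psi)=\Phi(\psi)-\frac\gamma2\norm\psi^2$. The first stage is gradient descent for $-\tilde\Phi$.

\begin{algo}[Regularized gradient]\label{alg:grad}
The input is $\psi_0\in\R^N$, $\gamma>0$ and $\zeta>0$. Put $h=2/(C_L+2\gamma)$. While $\norm{\nabla\tilde\Phi(\psi_k)}\ge\zeta$, set $\psi_{k+1}=\psi_k+h\nabla\tilde\Phi(\psi_k)$.
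\end{algo}

\begin{prop}\label{prop:grad}
Let $b=C_L/(C_L+2\gamma)$. The iterates of Algorithm \ref{alg:grad} satisfy
\[
\norm{\nabla\tilde\Phi(\psi_k)}\le b^k\norm{\nabla\tilde\Phi(\psi_0)},\qquad\norm{\psi_k}\le2M_0+\norm{\psi_0}.
\]
\end{prop}

\begin{proof}
A concave function with $C_L$-Lipschitz gradient satisfies
\[
\norm{\nabla\Phi(\psi)-\nabla\Phi(\varphi)}^2\le C_L\inner{\nabla\Phi(\psi)-\nabla\Phi(\varphi)}{\varphi-\psi}
\]
by \cite[Theorem 2.1.5]{Nes18}. Equivalently, $R(\psi)=\psi+\frac2{C_L}\nabla\Phi(\psi)$ is $1$-Lipschitz. The iteration reads $\psi_{k+1}=bR(\psi_k)$, so the increments $h\nabla\tilde\Phi(\psi_k)$ shrink by a factor $b$ at each step. Since $R$ fixes $\pmax$, we also have
\[
\norm{\psi_{k+1}-\pmax}\le b\norm{\psi_k-\pmax}+(1-b)M_0.
\]
By induction, $\norm{\psi_k-\pmax}\le M_0+\norm{\psi_0}$.
\end{proof}

\section{The Two-Stage Algorithm}\label{sec:two}

\begin{algo}[Two stages]\label{alg:two}
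The input is a tolerance $\tilde\zeta>0$.
\begin{enumerate}
\item Run Algorithm \ref{alg:grad} from $0$, with $\zeta=d_\lambda/(4\sqrt N)$ and $\gamma=d_\lambda/(8M_0\sqrt N)$.
\item Run Algorithm \ref{alg:newton} from the result, with tolerance $\tilde\zeta$.
\end{enumerate}
\end{algo}

\begin{thm}\label{thm:two}
The first stage of Algorithm \ref{alg:two} takes at most $16NM_0^2C_L^2/d_\lambda^2$ steps. The second obeys \eqref{eq:rates} with $\eta=d_\lambda$, and takes at most
\[
\frac{2d_\lambda}{\sqrt N E}+1+\log_{1+\alpha}\Big(1+\alpha\log_2\max(1,E/\tilde\zeta)\Big)
\]
steps.
\end{thm}

\begin{proof}
Let $Q=4\sqrt NM_0C_L/d_\lambda$. Then $1/b=1+1/Q$, and
\[
\norm{\nabla\tilde\Phi(0)}=\norm{G(0)-G(\pmax)}\le C_LM_0=Q\zeta.
\]
If the first stage takes a step from $\psi_k$, Proposition \ref{prop:grad} gives $1+k/Q\le(1+1/Q)^k\le Q$, and hence $k+1\le Q^2$. By the same proposition, its output $\psi$ satisfies
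\[
\norm{\nabla\Phi(\psi)}\le\norm{\nabla\tilde\Phi(\psi)}+\gamma\norm\psi<\zeta+2\gamma M_0=\frac{d_\lambda}{2\sqrt N}.
\]
So Theorem \ref{thm:newton} applies with $\eta=d_\lambda$. By \eqref{eq:rates}, at most $4e_0/E\le2d_\lambda/(\sqrt NE)$ Newton steps start with an error above $E$. After $j$ further steps the error is at most $2^{-((1+\alpha)^j-1)/\alpha}E$, and the count follows.
\end{proof}

\section{Convergence of the Cells}\label{sec:cells}

Convergence in measure follows from the ordering used in Section \ref{sec:spec}. The next bound appears with the constant $4N$ in \cite[Theorem 1.3]{BK20}. The case $\varphi=\pmax$ gives \cite[Proposition 7.1]{Ban19}.

\begin{prop}
For all $\psi,\varphi\in\R^N$,
\[
\sum_{i=1}^N\mu\big(\Lag_i(\psi)\,\triangle\,\Lag_i(\varphi)\big)\le(N-1)\norm{G(\psi)-G(\varphi)}_1.
\]
\end{prop}

\begin{proof}
Keep the labelling and notation from the proof of Theorem \ref{thm:mono}. Almost every $x$ lies in a unique cell $\Lag_{i(x)}(\psi)$ and a unique cell $\Lag_{j(x)}(\varphi)$. Where $i(x)\ne j(x)$, uniqueness makes \eqref{eq:sandwich} strict, so $v^{j(x)}<v^{i(x)}$ and $j(x)<i(x)$. The left side therefore equals
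\[
2\mu\{i\ne j\}\le2\int_X(i-j)\,d\mu=2\sum_{k<N}(b_k-a_k),
\]
and each $b_k-a_k$ is at most $\frac12\norm{G(\psi)-G(\varphi)}_1$.
\end{proof}

We turn to the Hausdorff distance $d_\Hau$.

\begin{thm}\label{thm:haus}
There is a constant $C$, depending only on $X$, $c$ and the charts $\exp_i^c$, such that every $\psi\in\J^\eta\cap\ov^\perp$ satisfies
\[
\norm{\psi-\pmax}\le\frac{\norm{\nabla\Phi(\psi)}}\beta,\qquad
d_\Hau\big(\Lag_i(\psi),\Lag_i(\pmax)\big)\le\frac{C\norm{\nabla\Phi(\psi)}}{\beta\,\Leb(\Lag_i(\pmax))}.
\]
\end{thm}

\begin{proof}
The first bound is Theorem \ref{thm:mono} with $\varphi=\pmax$, followed by the Cauchy--Schwarz inequality.

For the second we work in the convex set $Z=(\exp_i^c)^{-1}(X)$, on which the chart is bi-Lipschitz. Let $D=\diam Z$ and $\theta=2\norm{\psi-\pmax}_\infty$. On $Z$ define
\[
f_k=c(\exp_i^c(\cdot),y_i)+\pmax^i-c(\exp_i^c(\cdot),y_k)-\pmax^k,\qquad F=\max_{k\ne i}f_k.
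\]
By (Twist), $\epsilon:=\min_{k\ne i}\min_Z\norm{\nabla f_k}>0$. Both cells are nonempty, contain $\{F\le-\theta\}$, and are contained in $\{F\le\theta\}$.

The cell of $\pmax$ is the convex set $K=\{F\le0\}$. Let $B(p_0,2r)$ be a largest ball in $K$. The coarea formula for the distance to $\partial K$, with the monotonicity of perimeter among convex sets, gives $\Leb(K)\le2r\Hau^{n-1}(\partial Z)$. It therefore suffices to show that the two cells are within Hausdorff distance $2D\theta/(\epsilon r)$ in $Z$. This is trivial if $\theta>\epsilon r$, so assume $\theta\le\epsilon r$. Then $F\le-\theta$ on $B(p_0,r)$, since following the gradient of $f_k$ for a length $r$ raises $f_k$ by at least $\epsilon r$.

Given $p$ with $-\theta<F(p)\le\theta$, let $p'$ be the last point of the segment from $p_0$ to $p$ at which $F=-\theta$. Take $z\in(p',p]$ and $k$ with $f_k(z)=F(z)$. The convex set $\{f_k\le f_k(z)\}$ contains $B(p_0,r)$, so
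\[
\inner{\nabla f_k(z)}{z-p_0}\ge r\norm{\nabla f_k(z)}\ge\epsilon r.
\]
Thus $F$ grows from $p'$ to $p$ at a rate of at least $\epsilon r/D$ per unit length. Hence $\norm{p-p'}\le2D\theta/(\epsilon r)$, and $p'$ lies in both cells.
\end{proof}

\begin{rmk}
For $\eta=d_\lambda$, the first bound implies the first estimate of \cite[Theorem 7.2]{Ban19}. The second estimate there controls $d_\Hau^n$ by a multiple of $\norm{\nabla\Phi(\psi)}$. It follows from ours, up to the geometric constant, because $d_\Hau^n\le(\diam X)^{n-1}d_\Hau$. The iterates of Algorithm \ref{alg:two} lie in $\ov^\perp$, so in its second stage the dual vectors and the cells converge at the rates of Theorem \ref{thm:newton}.
\end{rmk}

\end{document}
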